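# From five outputs to quadratically many: efficient locally private releases for multi-arm binary trials

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many outputs a locally private release needs to be efficient, or nearly efficient, in a randomized trial with $K$ arms and binary outcomes. The allocation is known, the arm means are interior, all subjects use one channel, and the criterion is the summed asymptotic variance of a list of linear targets. Five outputs are known to suffice for two arms and one contrast.

For $K$ arms, $(K^2+5K-2)/2$ outputs always suffice, and for each $K\ge3$ some budget and target require exactly that many. At every fixed budget, some lists of contrasts require $(1-o(1))K^2/2$. For all pairwise comparisons, with $K\ge4$ even, equal allocation and budget below $\log3$, the minimum is exactly $K(K-1)/2$ at almost every parameter near the global null.

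Our main result prices a smaller alphabet. With $m\ge24K$ outputs, the variance can always be kept within a factor $\exp(64K/m)$ of the optimum. Conversely, at every fixed budget $\varepsilon$, for large $K$ and $K\le m\le cK^2$, there are a trial and a list of contrasts for which every $m$-output release loses a factor of at least $1+c_\varepsilon K/m$.

## 1 Introduction

This paper shows how far the five-output theorem for locally private trials extends. The source paper [S] studies a two-arm binary trial in which each subject privatizes assignment and outcome together. It proves that the treatment effect always has an efficient release with at most five outputs. It also proves that five can be necessary, although there are only four records [S, Theorems 4 and 5].

One might conclude that an efficient release needs about one output per record, plus one per nuisance parameter. For a single contrast this is a valid upper bound. It fails when a trial has several arms and several comparisons of interest.

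Our first results concern exact efficiency. Theorem 1 gives an output bound for any number of arms and any linear target. The bound equals five in the setting of [S] and is quadratic in the number $K$ of arms in general. Theorem 2 attains its largest value for every $K\ge3$, at a budget depending on $K$. Theorem 3 attains its leading term $K^2/2$ at every fixed budget, using only contrasts.

Quadratic growth also occurs in a standard problem. Take an even number $K\ge4$ of equally allocated arms and a budget below $\log3$, and estimate all pairwise differences. When the arm means are equal and a Hadamard matrix of order $K$ exists, $2(K-1)$ outputs are efficient. By Theorem 4, almost every small perturbation of the means makes the minimum exactly $K(K-1)/2$. With sixteen arms there are 32 records; 30 outputs suffice at the null, and 120 are needed almost everywhere near it.

These counts would matter little if the extra outputs bought only an exponentially small gain. Our main results, Theorems 5 and 6, show that at every fixed budget the worst-case relative excess variance with $m$ outputs is of order

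$$K/m\qquad\text{for } 24K\le m\le cK^2 .$$

For small $\eta$ and large $K$, guaranteeing excess at most $\eta$ therefore takes $\Theta_\varepsilon(\min\{K/\eta,\,K^2\})$ outputs.

The difficulty in the lower bound is that, at a fixed budget, exponentially many response patterns carry the same total information. We construct contrasts for which only $O(K^2)$ of them are useful. Every other pattern, including fractional ones, pays in proportion to its squared distance from that short list.

Sections 2 and 3 give the related work and the model. Sections 4–6 state the results, and Section 7 discusses their scope. Section 8 states three lemmas, and the Appendix contains all proofs.

## 2 Related work

The closest result is the five-output theorem of [S]. Our Lemma 1 is the finite-output form of [S, Lemma 1], and the use of distinct scores to count outputs in Theorem 2 comes from there. The underlying staircase geometry is due to Kairouz et al. [2016, Theorems 2 and 4]. For utilities that are sums of sublinear functions, they show that no more outputs than inputs are needed. Amorino and Gloter [2025, Lemma 1] and Nam et al. [2026, Theorem 5] give general staircase reductions. Steinberger [2024] develops the asymptotic theory behind inverse-information criteria. Ghazi et al. [2026] and Ravi [2026] describe optimal channels for testing, where sublinear utilities keep the alphabet linear in size.

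For minimax distribution estimation, Park et al. [2024] build exactly optimal releases whose outputs are the blocks of a design. A design with blocks of size two must contain every pair, but that block size is optimal only when $e^\varepsilon$ is of the order of the alphabet size. The same pairs appear in our Theorem 2. Hadamard releases are used by Acharya et al. [2019]. We know of no earlier superlinear lower bound on the number of outputs needed for efficiency at a fixed budget.

Theorem 1 adapts the classical support bound of optimal design [Pukelsheim, 2006, Chapter 8]. Without privacy, a loss of order $K/m$ is achievable for trace criteria [Avron and Boutsidis, 2013; Nikolov et al., 2019]. A release must also satisfy one normalization equation per record. To preserve these equations, Theorem 5 combines greedy deletion with reweighting inside a subspace, an idea from spectral sparsification [Reis and Rothvoss, 2020; Lau et al., 2025].

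Theorem 6 reduces to the fact that a graph is poorly approximated by one with far fewer edges, in the spirit of the sparsifier lower bound of Batson et al. [2012]. The reduction exploits a known obstacle in phase retrieval: magnitudes of sign measurements cannot distinguish coordinate vectors [Krahmer and Liu, 2018]. The stability estimate we need is proved by the small-ball method [Koltchinskii and Mendelson, 2015].

## 3 Trial model and private releases

Subjects are sampled independently. Each is assigned to arm $a\in\{1,\dots,K\}$ with probability $p_a$ and has a binary outcome with mean $\mu_a$. The record space is $\mathcal X=\{1,\dots,K\}\times\{0,1\}$.

**Assumption 1 (Interior trial).** The probabilities $p_a$ are known and positive, $\mu\in(0,1)^K$, and $\varepsilon>0$.

This assumption holds throughout. Write $d=e^\varepsilon-1$ and $\kappa=d/(d+2)=\tanh(\varepsilon/2)$.

**Definition 1 (Release).** A release $Q$ is a finite family of positive columns $q_z\in\mathbb R^{\mathcal X}$ such that

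$$\sum_zq_z=\mathbf 1,\qquad q_z(x)\le e^\varepsilon q_z(x')\quad\text{for all } z,x,x'.$$

Here $q_z(x)$ is the probability of output $z$ given record $x$. The number of outputs is $|Q|$.

The probability of output $z$, its gradient in $\mu$, and the Fisher information are

$$w_z=\sum_ap_a\{\mu_aq_z(a,1)+(1-\mu_a)q_z(a,0)\},\qquad g_z(a)=p_a\{q_z(a,1)-q_z(a,0)\},\qquad I(Q)=\sum_z\frac{g_zg_z^\top}{w_z}.$$

**Definition 2 (Variance and efficiency).** A target is a nonzero matrix $C$ with $K$ columns, representing the estimand $C\mu$. It is a *contrast matrix* if $C\mathbf 1=0$. Put

$$V(Q)=\operatorname{tr}\{CI(Q)^+C^\top\},$$

with value $+\infty$ unless the rows of $C$ lie in the range of $I(Q)$. Let

$$V^*=\inf_QV(Q),\qquad V_m=\inf_{|Q|\le m}V(Q).$$

A release is *efficient* if $V(Q)=V^*$. Let $N^*$ be the least number of outputs of an efficient release.

For $K=2$ and $C=(-1,1)$, this is the stationary criterion of [S]. Infinite output spaces do not lower $V^*$, because the proof of [S, Lemma 1] applies to any finite record space.

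We will use the Gauss–Markov identities. If $M=\sum_z\beta_zy_zy_z^\top$ with $\beta_z\ge0$, then, with the same convention for $+\infty$,

$$\operatorname{tr}(CM^+C^\top)=\min\Big\{\sum_z\beta_z\|\phi_z\|^2:\sum_z\beta_z\phi_zy_z^\top=C\Big\}=\sup_H\{2\operatorname{tr}CH-\operatorname{tr}H^\top MH\}.\tag{1}$$

## 4 Optimal release cardinality

**Theorem 1 (Output ceiling).** If $C$ has rank $r$, then an efficient release exists and

$$N^*\le 2K+rK-\frac{r(r-1)}2-1 .$$

In particular, $N^*\le(K^2+5K-2)/2$ for every target, and $N^*\le(K^2+5K-4)/2$ for every contrast matrix.

For one contrast the bound is $3K-1$, which is five when $K=2$. The bound for general targets cannot be lowered.

**Theorem 2 (The ceiling is attained).** Suppose:

- (Design.) $K\ge3$, $p_a=1/K$ and $\mu_a=1/2$ for all $a$.
- (Privacy.) $e^\varepsilon$ exceeds $1+\sqrt2K$ by a sufficiently small amount.

Then some invertible target has $N^*=(K^2+5K-2)/2$.

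The budget in Theorem 2 grows with $K$. For fixed budgets we use the following design.

**Definition 3 (Test design).** The test design of size $k$ has $k$ equally allocated *working arms*, and every arm has mean $1/2$. If $\varepsilon<\log3$, there are no other arms. If $\varepsilon\ge\log3$, there is also one *reference arm*, with allocation $1-e^{-2\varepsilon}$. Targets for this design give the reference arm coefficient zero.

**Theorem 3 (Contrasts at a fixed budget).** For every $\varepsilon>0$ and every even $k\ge4$, the test design of size $k$ has a contrast matrix with $N^*\ge(k-1)(k-2)/2$.

At each fixed budget, the largest $N^*$ over contrast matrices and trials with at most $K$ arms is therefore $K^2/2+O(K)$.

## 5 Pairwise comparisons

Let $P=\mathrm{Id}-\mathbf 1\mathbf 1^\top/K$. The summed squared error of all pairwise differences is $K$ times the squared error of $P\mu$. So the target $C=P$ represents all pairwise comparisons.

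**Theorem 4 (Exact cardinality for pairwise comparisons).** Suppose:

- (Design.) $K\ge4$ is even and $p_a=1/K$.
- (Privacy.) $0<\varepsilon<\log3$.
- (Target.) $C=P$.

There is $r_0=r_0(K,\varepsilon)>0$ such that, with $\mathcal U=\{\mu\in(0,1)^K:\|P\mu\|<r_0\}$:

1. $N^*\le K(K-1)/2$ everywhere on $\mathcal U$, with equality Lebesgue-almost everywhere.
2. If all arm means are equal, then $V^*=K(K-1)^2/(4\kappa^2)$. If a Hadamard matrix of order $K$ also exists, then $N^*\le2(K-1)$.

If $\varepsilon$ is small enough in terms of $K$, one may take $\mathcal U=(0,1)^K$.

A calculation at the symmetric design point can thus understate the required alphabet by a factor of order $K$.

## 6 The variance cost of a smaller alphabet

**Theorem 5 (Compression).** For every trial, budget and target, and every integer $m\ge24K$,

$$V_m\le \exp(64K/m)\,V^* .$$

The constants do not depend on the allocation, means or budget. The next theorem shows that the rate is optimal at every fixed budget.

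**Theorem 6 (Matching lower bound).** There are absolute constants $K_0,c>0$, and for every $\varepsilon>0$ a constant $c_\varepsilon>0$, with the following property. Suppose:

- (Arms.) $K\ge K_0$.
- (Alphabet.) $m$ is an integer with $K\le m\le cK^2$.

Then there are a test design with at most $K$ arms and a contrast matrix for which

$$V_m\ge\Big(1+c_\varepsilon\frac Km\Big)V^* .$$

Let $N(K,\eta,\varepsilon)$ be the least $m$ such that $V_m\le(1+\eta)V^*$ for all contrast matrices in all trials with at most $K$ arms. For $0<\eta\le\min\{1,c_\varepsilon/2\}$ and large $K$, Theorems 1, 5 and 6 give

$$N(K,\eta,\varepsilon)=\Theta_\varepsilon\big(\min\{K/\eta,\;K^2\}\big).$$

For the lower bound, apply Theorem 6 with $m=\lfloor\min\{c_\varepsilon K/(2\eta),\,cK^2\}\rfloor$.

## 7 Discussion, extensions, and limitations

The small alphabet in [S] reflects the scalar target. For a list of contrasts, no fixed number of outputs per record guarantees vanishing relative loss as the number of arms grows.

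As in [S], cardinality is a property of a stationary release, and the bounds do not limit the bits sent by one subject when channels vary between subjects. They do constrain such designs in another way. Giving releases $Q_1,\dots,Q_J$ to fixed fractions of the subjects produces the same information as one release with $\sum_j|Q_j|$ outputs. A survey of yes/no randomized-response questions may therefore need order $\min\{K/\eta,K^2\}$ distinct questions to be within $1+\eta$ of efficiency.

### 7.1 Limitations and future work

The target in Theorem 6 depends on $m$ and is built from a random matrix. Theorem 4 treats a standard target, but concerns exact efficiency and does not quantify the loss. We have not optimized the constants in Theorems 5 and 6. We also do not know whether the contrast ceiling $(K^2+5K-4)/2$ is attained exactly for any $K\ge3$.

## 8 Proofs and verification note

### 8.1 Staircase refinement

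For a nonempty proper subset $S\subset\mathcal X$, let $b_S=\mathbf 1+d\mathbf 1_S$. Define $h_S$ and $g_S$ from $b_S$ as $w_z$ and $g_z$ were defined from $q_z$. Weights $\alpha\ge0$ are *feasible* if $\sum_S\alpha_Sb_S=\mathbf 1$. The nonzero columns $\alpha_Sb_S$ then form a release with information $I(\alpha)=\sum_S\alpha_Sg_Sg_S^\top/h_S$.

**Lemma 1 (Refinement).** For every release $Q$ there is a feasible $\alpha$ with $I(\alpha)\succeq I(Q)$. If equality holds for this $\alpha$, then $|Q|$ is at least the number of distinct scores $g_S/h_S$ with $\alpha_S>0$.

### 8.2 Sign structure of the test design

Let $\langle\cdot\rangle$ denote the average over working arms, with squares and absolute values of vectors taken coordinatewise. Every column can be written as $q=t(1+d\xi)$, with $t=\min q$ and $\xi\in[0,1]^{\mathcal X}$. Let $\rho$ be the average of $\xi$ over the working records, and put

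$$\sigma_a=\xi(a,1)-\xi(a,0),\qquad\gamma=1-\langle|\sigma|\rangle .$$

Since $|\xi(a,1)+\xi(a,0)-1|\le1-|\sigma_a|$,

$$|\rho-1/2|\le\gamma/2.\tag{2}$$

**Lemma 2 (Sign structure).** For the test design there are constants $A=A(k,\varepsilon)>0$ and $c_1=c_1(\varepsilon)\in(0,1]$ such that:

1. Every release has probability weights $\omega_z$ and vectors $y_z\in\mathbb R^k$, indexed by its outputs, for which the working block of $I(Q)$ is $A\sum_z\omega_zy_zy_z^\top$ and
$$1-\langle y_z^2\rangle\ge c_1\big\langle(|y_z|-1)^2\big\rangle.\tag{3}$$
2. For every law $\nu$ on $\{\pm1\}^k$ invariant under negation, some release has working block $A\,\mathbb E_\nu\sigma\sigma^\top$ and all other information entries zero.

By the last expression in (1), $V(Q)$ is at least the variance computed from the working block. Equality holds for the releases in part 2.

### 8.3 A matrix whose range contains few sign vectors

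For $x\in\mathbb R^n$, let $\operatorname{dist}(x)$ be the Euclidean distance from $x$ to $\{\pm e_1,\dots,\pm e_n\}$.

**Lemma 3 (Rigidity).** There are absolute constants $C_0\ge1$ and $c_0>0$ such that, whenever $L\ge C_0n$, some $\Phi_0\in\{\pm1\}^{L\times n}$ satisfies

$$\frac1L\sum_{a=1}^L\big(|(\Phi_0x)_a|-1\big)^2\ge c_0\operatorname{dist}(x)^2\qquad\text{for all }x\in\mathbb R^n.$$

### 8.4 Verification note

The proofs have not been machine-checked. Beyond standard convexity, analysis and probability, they use three published results.

- For $2\le j\le K-2$, the inclusion matrix of 2-subsets against $j$-subsets of a $K$-set has rank $\binom K2$ [Gottlieb, 1966].
- A polynomial $f$ of degree at most two in independent uniform signs satisfies $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ [O'Donnell, 2014, Section 9.1].
- For a class of sets of VC dimension $v$, the expected supremum of the difference between true probabilities and empirical frequencies from $L$ independent samples is $O(\sqrt{v/L})$ [Vershynin, 2018, Theorem 8.3.23].

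# Appendix

## A Proofs of the main results

### Proof of Theorem 1

1. By (1), the variance is decreasing and lower semicontinuous in the information matrix. The feasible weights form a compact set, so Lemma 1 gives a feasible $\alpha$ attaining $V^*$. This value is finite because randomized response on all $2K$ records has nonsingular information.

2. The variance depends on $C$ only through $C^\top C$, so assume that $C$ has $r$ independent rows. Put $H=I(\alpha)^+C^\top$, which has rank $r$. Consider the linear program
$$\max\Big\{t:\ \beta\ge0,\ t\ge0,\ \sum_S\beta_Sb_S=\mathbf 1,\ I(\beta)H=tC^\top\Big\}.$$
A feasible point with $t>0$ has variance $\operatorname{tr}(CH)/t=V^*/t$. The optimal value is therefore $1$.

3. The last constraint is an equation in the space $\{XH:X=X^\top\}$, whose dimension is $rK-r(r-1)/2$. An optimal vertex thus has at most $2K+rK-r(r-1)/2$ nonzero coordinates. One of them is $t$, and the others define an efficient release. The bound increases with $r\le K$, and contrast matrices have $r\le K-1$. ∎

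### Proof of Theorem 2

1. *Coordinates around randomized response.* Drop the factor $d^2/K^2$ from all information matrices. Pattern $S$ then contributes $A_S=\sigma_S\sigma_S^\top/h_S$, where
$$\sigma_S(a)=\mathbf 1_S(a,1)-\mathbf 1_S(a,0),\qquad h_S=1+\lambda|S|,\qquad\lambda=\frac d{2K}.$$
The singleton vectors $b_x$ form a basis, and $b_S=\sum_{x\in S}b_x-(|S|-1)\mathbf 1$. The equation $\sum_S\alpha_Sb_S=\mathbf 1$ is therefore equivalent to
$$\alpha_x=\frac{1+\sum_S(|S|-1)\alpha_S}{d+2K}-\sum_{S\ni x}\alpha_S\qquad(x\in\mathcal X).\tag{4}$$
In (4) and for the rest of this proof, sums over $S$ run over $|S|\ge2$. The information is
$$M(\alpha)=M^0+\sum_S\alpha_S\Delta_S,\qquad M^0=\frac{\sum_xA_x}{d+2K},\qquad\Delta_S=A_S-\sum_{x\in S}A_x+(|S|-1)M^0 .$$
The matrix $M^0$ is a positive multiple of the identity.

2. *Traces.* Direct calculation gives
$$\operatorname{tr}\Delta_S=\frac{\|\sigma_S\|^2}{h_S}-\frac{h_S}{(1+\lambda)^2}.$$
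We have $\|\sigma_S\|^2\le|S|$, and
$$\sqrt j(1+\lambda)-(1+j\lambda)=(\sqrt j-1)(1-\lambda\sqrt j).$$
So all these traces are negative when $\lambda>1/\sqrt2$. Call $S$ a *link* if it consists of two records from different arms. At $\lambda=1/\sqrt2$, the trace is zero for links and negative otherwise.

3. *A facet with a positive definite normal.* At $\lambda=1/\sqrt2$, the link matrices $\Delta_S$ span all traceless symmetric matrices. Indeed, differences of links on the same two arms give the off-diagonal directions. Comparing links on arms $a,b$ with links on arms $a,c$ then gives $e_be_b^\top-e_ce_c^\top$; this uses $K\ge3$. The sum of all link matrices is a traceless multiple of the identity, hence zero. Their nonnegative combinations therefore fill the traceless space.

   Consequently the cone
$$\mathcal N_\lambda=\{\Lambda=\Lambda^\top:\operatorname{tr}\Lambda\Delta_S\le0\text{ for all }S\}$$
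is the ray through $\mathrm{Id}$ when $\lambda=1/\sqrt2$. Now take $\lambda$ slightly larger. By compactness of the unit sphere, every nonzero element of $\mathcal N_\lambda$ is positive definite and satisfies the inequalities strictly on non-links.

   The cone $\mathcal N_\lambda$ contains $\mathrm{Id}$ and no line. So the cone generated by the $\Delta_S$ is proper and has full dimension $n_0=K(K+1)/2$. Choose one of its facets, with outward normal $\Lambda\succ0$.

4. *A point needing many patterns.* Choose a small $X$ in this facet that lies outside the span of any $n_0-2$ of the $\Delta_S$. Put $M=M^0+X\succ0$.

   If $X=\sum_S\alpha_S\Delta_S$ with $\alpha_S\ge0$, taking traces gives $\sum_S\alpha_S=O(\|X\|)$. For small $X$, formula (4) then makes all $2K$ singleton weights positive. Hence feasible weights with $M(\alpha)=M$ exist, and all of them use every singleton. Since $\operatorname{tr}\Lambda X=0$, their other patterns are links, and there are at least $n_0-1$ of these. All singletons and links have distinct scores.

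5. *The target.* Let $C=\Lambda^{1/2}M$. By Lemma 1, the information $M'$ of any release satisfies $\operatorname{tr}\Lambda M'\le\operatorname{tr}\Lambda M^0=\operatorname{tr}\Lambda M$. A singular $M'$ has infinite variance. Otherwise
$$\operatorname{tr}(CM'^{-1}C^\top)-\operatorname{tr}\Lambda M=\operatorname{tr}\{\Lambda(M-M')M'^{-1}(M-M')\}+\operatorname{tr}\Lambda(M-M').$$
Both terms are nonnegative, so a release is efficient exactly when $M'=M$. The refinement of an efficient release is also efficient, and so has the same information. Lemma 1 and step 4 give $|Q|\ge2K+n_0-1$, which matches Theorem 1. ∎

### Proof of Theorem 3

1. *Moments of balanced signs.* Call $\sigma\in\{\pm1\}^k$ *balanced* if $\mathbf 1^\top\sigma=0$. We claim that the pairs $(\sigma,\sigma\sigma^\top)$, for balanced $\sigma$, span $\mathcal W=E\oplus\mathcal W_2$, where
$$E=\mathbf 1^\perp,\qquad\mathcal W_2=\{X=X^\top:X\mathbf 1=0,\ X\text{ has constant diagonal}\}.$$
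The symmetric matrices with $X\mathbf 1=0$ form a space of dimension $\binom k2$. Their diagonals are arbitrary, because for diagonal $X$ and the $k\times k$ centering matrix $P$,
$$(PXP)_{aa}=(1-2/k)X_{aa}+k^{-2}\operatorname{tr}X.\tag{5}$$
Therefore $\dim\mathcal W_2=(k-1)(k-2)/2$ and $\dim\mathcal W=\binom k2$.

   The $\binom k2$ functions $(1+\sigma_a)(1+\sigma_b)/4$, for $a<b$, are linear in $(\sigma,\sigma\sigma^\top)$. By Gottlieb's theorem they are linearly independent on balanced signs. This proves the claim.

2. *The target.* Choose $C=\mathbb E_\nu\sigma\sigma^\top$, with $\nu$ a symmetric law on balanced signs, outside every subspace spanned by fewer than $\dim\mathcal W_2$ of the matrices $\sigma\sigma^\top$. This is possible because a convex set spanning $\mathcal W_2$ is not covered by finitely many proper subspaces. Then $C\mathbf 1=0$, and Lemma 2(2) gives $AV^*\le\operatorname{tr}C=k$.

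3. *Equality.* Take an efficient release. By Lemma 2(1) and (1), there are $\phi_z$ with $\sum_z\omega_z\phi_zy_z^\top=C$ and $\sum_z\omega_z\|\phi_z\|^2\le k$. Expanding the square gives
$$\sum_z\omega_z\|\phi_z\|^2-k=\sum_z\omega_z\|\phi_z-y_z\|^2+k\sum_z\omega_z(1-\langle y_z^2\rangle).$$
By (3), whenever $\omega_z>0$, the vector $y_z$ is a sign vector and $\phi_z=y_z$. So $C=\sum_z\omega_zy_zy_z^\top$, and $C\mathbf 1=0$ makes these vectors balanced. By the choice of $C$, there are at least $\dim\mathcal W_2$ of them. ∎

### Proof of Theorem 4

We use $E$ and $\mathcal W$ from the preceding proof, with $k=K$. We also use the column coordinates of Section 8.2, with all arms working.

1. *Information.* For each column, let $\omega=t(1+d\rho)$ be its average entry, and put $y=\sigma(1+d/2)/(1+d\rho)$. Then $q(a,1)-q(a,0)=2\kappa\omega y_a$, so
$$\sum_z\omega_z=1,\qquad\sum_z\omega_zy_z=0 .$$
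With $u=\kappa(2\mu-\mathbf 1)/K$, we have $w_z=\omega_z(1+u^\top y_z)$. Hence
$$I(Q)=\frac{4\kappa^2}{K^2}M,\qquad M=\sum_z\beta_zy_zy_z^\top,\qquad\beta_z=\frac{\omega_z}{1+u^\top y_z}.$$

2. *An information inequality.* Let $D$ be diagonal with trace one and all $D_{aa}>2\kappa/K$. Since $\kappa<1/2$, this includes all trace-one diagonal matrices near $\mathrm{Id}/K$. If $\gamma>0$, then (2) gives
$$\sigma^\top D\sigma\le1-\sum_aD_{aa}(1-|\sigma_a|)<1-2\kappa\gamma\le(1-\kappa\gamma)^2\le\Big(\frac{1+d\rho}{1+d/2}\Big)^2 .$$
So $y^\top Dy<1$. If $\gamma=0$, then $y=\sigma$ is a sign vector and $y^\top Dy=1$.

   Put $G=D-uu^\top$. It is positive definite because $u^\top D^{-1}u\le\kappa/2$. We obtain
$$\operatorname{tr}GM\le\sum_z\beta_z\{1-(u^\top y_z)^2\}=\sum_z\omega_z(1-u^\top y_z)=1,$$
with equality only if every $y_z$ is a sign vector.

3. *A variance bound and its equality case.* Let $v=Pu$ and $G_E=PGP=PDP-vv^\top$. Powers of $G_E$ are taken on $E$ and extended by zero. Let $\Pi$ be the $G$-orthogonal projection onto $E$, and put
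$$T=\operatorname{tr}G_E^{1/2},\qquad N=G_E^{1/2}\Pi .$$
Then $\operatorname{tr}NP=T$. Also $\|Ny\|^2\le y^\top Gy$, with equality only for $y\in E$. Whenever $\sum_z\beta_z\phi_zy_z^\top=P$,
$$\sum_z\beta_z\|\phi_z\|^2-T^2=\sum_z\beta_z\|\phi_z-TNy_z\|^2+T^2\Big(1-\sum_z\beta_z\|Ny_z\|^2\Big).$$
By (1) and step 2, $\operatorname{tr}(PM^+P)\ge T^2$. Equality forces every $y_z$ to be a balanced sign vector and $\phi_z=TNy_z$. Together with $\sum_z\omega_zy_z=0$, this gives
$$\sum_z\beta_z(y_z,\,y_zy_z^\top)=(-M_*v,\,M_*),\qquad M_*=G_E^{-1/2}/T.\tag{6}$$

4. *Choice of $D$.* We want $G_E^{-1/2}$ to have constant diagonal. This holds at $v=0$, $D=\mathrm{Id}/K$. By (5), the derivative of that diagonal in a traceless diagonal direction $X$ is $-\tfrac12K^{3/2}(1-2/K)X$.

   The analytic implicit function theorem gives a locally unique analytic solution $D(v)$ on a ball about zero in $E$. By uniqueness it is even in $v$. Shrink the ball so that step 2 applies. The right side of (6) is now an analytic function $m_*(v)$ with values in $\mathcal W$.

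5. *Attainment.* The point $m_*(0)=(0,\,KP/(K-1))$ is the uniform average of $(\sigma,\sigma\sigma^\top)$ over balanced signs. These vectors span $\mathcal W$, so $m_*(0)$ is interior to their cone. After shrinking the ball, Carathéodory's theorem gives weights $\beta_\sigma\ge0$ satisfying (6), with at most $\binom K2$ of them nonzero.

   Put $\omega_\sigma=\beta_\sigma(1+u^\top\sigma)\ge0$. Then (6) gives $\sum_\sigma\omega_\sigma\sigma=0$ and
$$\sum_\sigma\omega_\sigma=\operatorname{tr}DM_*-v^\top M_*v=\operatorname{tr}G_EM_*=1 .$$
The nonzero columns
$$q_\sigma(a,1)=\omega_\sigma(1+\kappa\sigma_a),\qquad q_\sigma(a,0)=\omega_\sigma(1-\kappa\sigma_a)$$
form a release with $M=M_*$, which attains the bound of step 3. Hence $V^*=K^2T^2/(4\kappa^2)$ and $N^*\le\binom K2$. Every efficient release satisfies (6) with balanced sign vectors.

6. *Almost-everywhere lower bound.* We show that the values of $m_*$ span $\mathcal W$. Taking $m_*(v)\pm m_*(-v)$ separates the two components. The first components span $E$, since $M_*v=Kv/(K-1)+O(\|v\|^3)$.

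   For the second components, write $D(v)=\mathrm{Id}/K+X(v)+O(\|v\|^4)$, with $X(v)$ traceless, diagonal and quadratic in $v$. Then
$$G_E^{-1/2}=\sqrt K\,P+\tfrac12K^{3/2}\{vv^\top-PX(v)P\}+O(\|v\|^4).$$
So their span contains $vv^\top-PX(v)P$ for every $v\in E$. The matrices $vv^\top$ span a space of dimension $\binom K2$, while the matrices $PX(v)P$ lie in a space of dimension $K-1$. The span therefore has dimension at least $\binom K2-(K-1)=\dim\mathcal W_2$.

   If $N^*<\binom K2$, then (6) places $m_*(v)$ in one of finitely many proper subspaces of $\mathcal W$ that do not depend on $\mu$. For each of these subspaces, $v$ must be a zero of an analytic function that is not identically zero on the ball. Such $v$ form a null set. Since $v=2\kappa P\mu/K$, the corresponding $\mu$ form a null set too.

7. *Remaining claims.* At $v=0$ we have $T^2=(K-1)^2/K$, which gives the stated variance. The $K-1$ nonconstant rows of a normalized Hadamard matrix and their negatives satisfy (6) with uniform weights.

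   Finally, for $\kappa\le1/4$, the ball in steps 4–5 can be chosen independently of $\varepsilon$. Since $\|v\|\le\kappa/\sqrt K$, it covers every $\mu$ when $\varepsilon$ is small enough. ∎

### Proof of Theorem 5

We show that any release with $n\ge24K$ outputs and finite variance $V$ can be replaced by one with fewer outputs and variance at most $(1+64K/n^2)V$. Starting from an efficient release and using $\sum_{n>m}n^{-2}\le1/m$ then proves the theorem.

1. *Reweighting.* Work on the range of $I=I(Q)$, and put
$$A_z=\frac{I^{-1/2}g_zg_z^\top I^{-1/2}}{w_z},\qquad W=\frac{I^{-1/2}C^\top CI^{-1/2}}V .$$
Then $\sum_zA_z=\mathrm{Id}$ and $\operatorname{tr}W=1$. Suppose $x_z\ge-1$ and $\sum_zx_zq_z=0$. The nonzero columns $(1+x_z)q_z$ form a release. With $X=\sum_zx_zA_z$, its variance is $V\operatorname{tr}\{W(\mathrm{Id}+X)^{-1}\}$, provided $\|X\|<1$.

2. *Admissible directions.* The set $J=\{z:\operatorname{tr}A_z\le2K/n\}$ has at least $n/2$ elements. Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto the subspace
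$$\sum_{z\in J}x_zq_z=0,\qquad\operatorname{tr}WX=0 .$$
Its codimension is at most $3K$, so $\sum_{z\in J}(1-\Pi_{zz})\le3K$. At least $n/2-6K\ge n/4$ indices therefore have $\Pi_{zz}\ge1/2$.

3. *A cheap deletion.* The positive semidefinite quadratic form $B(x)=\operatorname{tr}WX^2$ on $\mathbb R^J$ has trace
$$\sum_{z\in J}\operatorname{tr}A_z\cdot\operatorname{tr}WA_z\le\frac{2K}n .$$
Hence $\sum_{z\in J}B(\Pi e_z)\le2K/n$, and some $z_0$ with $\Pi_{z_0z_0}\ge1/2$ has $B(\Pi e_{z_0})\le8K/n^2$. Put $x=-\Pi e_{z_0}/\Pi_{z_0z_0}$. Then
$$x_{z_0}=-1,\qquad\|x\|^2\le2,\qquad B(x)\le32K/n^2 .$$
The first two facts imply that every coordinate is at least $-1$. So the reweighting is valid and deletes output $z_0$.

4. *Its cost.* For a unit vector $y$, Cauchy–Schwarz gives
$$|y^\top Xy|\le\|x\|\Big(\sum_{z\in J}(y^\top A_zy)^2\Big)^{1/2}\le2\sqrt{K/n}<\tfrac12 .$$
Therefore $(\mathrm{Id}+X)^{-1}\preceq\mathrm{Id}-X+2X^2$. The variance grows by a factor of at most $1+2B(x)\le1+64K/n^2$. ∎

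### Proof of Theorem 6

1. *The arms.* Put $L=\lfloor(K-1)/4\rfloor$ and $n=\lfloor L/C_0\rfloor$. For large $K$, $n$ lies between a fixed positive multiple of $K$ and $K$. Choose $c$ so that $n\le m\le n^2/2$.

   Use the test design of size $k=4L$. With $\Phi_0$ from Lemma 3, set
$$\Phi=\begin{pmatrix}\Phi_0\\-\Phi_0\end{pmatrix},\qquad\Psi=\begin{pmatrix}\Phi&0\\0&\Phi\end{pmatrix},\qquad R=(\Psi^\top\Psi/k)^{1/2}.$$
For $x=(x',x'')\in\mathbb R^n\times\mathbb R^n$, Lemma 3 gives
$$\big\langle(|\Psi x|-1)^2\big\rangle\ge\frac{c_0}2\{\operatorname{dist}(x')^2+\operatorname{dist}(x'')^2\}.\tag{7}$$
Replacing $x$ by $tx$ and letting $t\to\infty$ shows that $R^2\succeq(c_0/2)\mathrm{Id}$.

2. *The contrasts.* Let $D=\lceil2m/n\rceil$, so that $D\le n$ and $D\le3m/n$. Let $\mathcal G\subset\{1,\dots,n\}^2$ be the edge set of a $D$-regular bipartite graph. Write $e_{ij}=(e_i,e_j)$ and put
$$S=\frac1{nD}\sum_{(i,j)\in\mathcal G}e_{ij}e_{ij}^\top,\qquad C=RS\Psi^\top .$$
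This is a contrast matrix, since $\Psi^\top\mathbf 1=0$. Each $\Psi e_{ij}$ is a sign vector, so $\|Re_{ij}\|=1$ and $\operatorname{tr}RSR=1$.

   Apply Lemma 2(2) to the uniform law on the vectors $\pm\Psi e_{ij}$, $(i,j)\in\mathcal G$. Taking $\phi=\pm Re_{ij}$ in (1) gives $AV^*\le1$.

3. *An identity for the loss.* Let $Q$ have at most $m$ outputs and finite variance. By Lemma 2(1) and (1), there are $\phi_z$ with
$$\sum_z\omega_z\phi_zy_z^\top=C,\qquad1+\eta:=\sum_z\omega_z\|\phi_z\|^2\le AV(Q).$$
Let $\Psi x_z$ be the orthogonal projection of $y_z$ onto the range of $\Psi$, and put $\psi_z=R^{-1}\phi_z$. Multiplying the constraint by $R^{-1}$ on the left and by $\Psi(\Psi^\top\Psi)^{-1}$ on the right gives
$$\sum_z\omega_z\psi_zx_z^\top=S.\tag{8}$$
In particular, $\sum_z\omega_z\phi_z^\top Rx_z=\operatorname{tr}RSR=1$. Expanding the square yields
$$\eta=\sum_z\omega_z\|R(\psi_z-x_z)\|^2+\sum_z\omega_z(1-\|Rx_z\|^2).\tag{9}$$

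4. *Each output is close to one pair.* Pythagoras' theorem and (3) give
$$1-\|Rx_z\|^2=1-\langle y_z^2\rangle+\big\langle(y_z-\Psi x_z)^2\big\rangle\ge\frac{c_1}2\big\langle(|\Psi x_z|-1)^2\big\rangle .$$
Let $\hat x_z=(\pm e_{i_z},\pm e_{j_z})$ be a nearest pair of signed coordinate vectors to $x_z$. By (7) and (9),
$$\sum_z\omega_z\|x_z-\hat x_z\|^2\le\frac{4\eta}{c_0c_1},\qquad\sum_z\omega_z\|\psi_z-x_z\|^2\le\frac{2\eta}{c_0}.$$
With $B=12/(c_0c_1)$, it follows that
$$\sum_z\omega_z\|x_z-\hat x_z\|^2\le B\eta,\qquad\sum_z\omega_z\|\psi_z-\hat x_z\|^2\le B\eta.\tag{10}$$

5. *The unused edges.* Let $T$ be the $n\times n$ indicator matrix of the edges of $\mathcal G$ that equal no pair $(i_z,j_z)$. There are at least $nD-m\ge nD/2$ such edges. Pairing $T$ with the upper-right block of (8) gives
$$\sum_z\omega_z\,\psi_z'^\top Tx_z''\ge\frac12 .$$
On the other hand, $\hat x_z'^\top T\hat x_z''=0$ for every $z$. The rows and columns of $T$ have norm at most $\sqrt D$, and its operator norm is at most $D$. Hence
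$$|\psi_z'^\top Tx_z''|\le\sqrt D\,\big(\|\psi_z-\hat x_z\|+\|x_z-\hat x_z\|\big)+D\,\|\psi_z-\hat x_z\|\,\|x_z-\hat x_z\| .$$
Averaging, and using Cauchy–Schwarz with (10), we get
$$\tfrac12\le2\sqrt{DB\eta}+DB\eta .$$
This forces $DB\eta\ge1/25$. Therefore
$$\frac{V(Q)}{V^*}\ge1+\eta\ge1+\frac{n}{75Bm}\ge1+c_\varepsilon\frac Km .\qquad∎$$

### Proof of Lemma 1

Each column is a positive multiple of a point of the cube $[1,e^\varepsilon]^{\mathcal X}$. The two constant vertices of this cube are multiples of $b_S+b_{\mathcal X\setminus S}$. So $q_z=\sum_S\alpha_{zS}b_S$ with $\alpha_{zS}\ge0$, and the weights $\alpha_S=\sum_z\alpha_{zS}$ are feasible. Expanding gives

$$I(\alpha)-I(Q)=\sum_{z,S}\alpha_{zS}h_S\Big(\frac{g_S}{h_S}-\frac{g_z}{w_z}\Big)\Big(\frac{g_S}{h_S}-\frac{g_z}{w_z}\Big)^{\!\top}\succeq0 .$$

If this matrix is zero, the score of every active pattern is the score of some output. ∎

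### Proof of Lemma 2

Constants $c',c'',C'$ below are positive and depend only on $\varepsilon$. Put $\theta=1-\gamma$, so that $\rho\ge\theta/2$ by (2). Let $\rho_0$ be the average of $\xi$ over the reference records, with $\rho_0=0$ if there is no reference arm.

We define weights $\omega\ge0$ that sum to one over the outputs, and write $F(\rho,\rho_0)=w\omega/t^2$ and $F_0=F(1/2,0)$. We first show that

$$F\ge\theta F_0\{1+c'(\gamma+\rho_0)\}.\tag{11}$$

1. *The case $d<2$.* Take $\omega=w$, so that $F=(1+d\rho)^2$. Then
$$F-\theta F_0\ge(1+d\theta/2)^2-\theta(1+d/2)^2=\gamma(1-d^2\theta/4)\ge\gamma(1-d^2/4).$$
Since $\theta\le1$, this gives (11).

2. *The case $d\ge2$.* Let $s=(d+1)^{-2}$ be the total working allocation. Let $\bar q$ and $\bar q_0$ be the averages of the column over the working and reference records. Take
$$\omega=\frac{(d+1)\bar q-\bar q_0}d=t\{1+(d+1)\rho-\rho_0\}.$$
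These weights are nonnegative and sum to one, and
$$F=\{1+ds\rho+d(1-s)\rho_0\}\{1+(d+1)\rho-\rho_0\}.$$
This function is increasing in $\rho$ and concave in $\rho_0$. Using $ds\le1/4$ and $F_0\le9(d+3)/16$, we have
$$F(\rho,0)\ge F(\theta/2,0)=\theta F_0+\gamma\{1-sd(d+1)\theta/4\}\ge\theta F_0+\tfrac34\gamma,$$
$$F(\rho,1)\ge\tfrac12(d+\tfrac34)(d+1)\theta\ge\tfrac43\theta F_0 .$$
Concavity gives $F\ge\theta F_0(1+\rho_0/3)+\tfrac34(1-\rho_0)\gamma$. This implies (11), since $\rho_0+(1-\rho_0)\gamma\ge(\gamma+\rho_0)/2$.

3. *Part 1.* Put $y=\sigma\sqrt{F_0/F}$. If $F=0$, then $\sigma=0$ and we put $y=0$, for which (3) is immediate. The column contributes $A\omega yy^\top$ to the working block, where $A=p^2d^2/F_0$ and $p$ is the allocation of a working arm.

   Let $\zeta=\gamma+\rho_0\in[0,2]$. Since $\langle\sigma^2\rangle\le\theta$, inequality (11) gives $1-\langle y^2\rangle\ge c''\zeta$. It remains to show that $\langle(|y|-1)^2\rangle\le C'\zeta$. For small $\zeta$, this holds because (2) gives $F=F_0+O(\zeta)$ and because $\langle(1-|\sigma|)^2\rangle\le\gamma$. For all other $\zeta$, it holds because $\langle(|y|-1)^2\rangle\le1+\langle y^2\rangle\le2$.

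4. *Part 2.* For a sign vector $\sigma$, let $\xi^\sigma(a,1)=(1+\sigma_a)/2$ and $\xi^\sigma(a,0)=(1-\sigma_a)/2$ on working arms, and let $\xi^\sigma=0$ on the reference arm.

   If $d<2$, use the columns $2\nu(\sigma)(1+d\xi^\sigma)/(d+2)$. If $d\ge2$, use the columns $2\nu(\sigma)(1+d\xi^\sigma)/(d+3)$, together with one column equal to $1/(d+3)$ on working records and $(d+1)/(d+3)$ on reference records.

   By symmetry of $\nu$, the columns sum to $\mathbf 1$. Column $\sigma$ has $\omega=\nu(\sigma)$ and $y=\sigma$. The extra column has zero gradient, and no column depends on the outcome in the reference arm. ∎

### Proof of Lemma 3

1. *A second-moment bound.* Let $\varphi$ be uniform on $\{\pm1\}^n$. Fix $x$, and put $s=\|x\|^2$, $t=\|x\|_\infty$ and $f=(\varphi^\top x)^2-1$. Then
$$\mathbb Ef^2=(s-1)^2+2\Big(s^2-\sum_ix_i^4\Big)\ge(s-1)^2+2s(s-t^2),$$
$$\operatorname{dist}(x)^2=s-t^2+(1-t)^2\le1+s .$$
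If $s\notin[1/2,2]$, then $\mathbb Ef^2\ge(1+s)^2/9$. If $s\in[1/2,2]$, then
$$(1-t)^2\le(1-t^2)^2\le2(s-1)^2+4(s-t^2),$$
so $\operatorname{dist}(x)^2\le5\,\mathbb Ef^2$. In both cases,
$$\mathbb Ef^2\ge(1+s)\operatorname{dist}(x)^2/15 .$$

2. *A small-ball bound.* The fourth-moment inequality of Section 8.4 and the Paley–Zygmund inequality give $\Pr(f^2\ge\mathbb Ef^2/2)\ge1/324$. Markov's inequality gives
$$\Pr\{(1+|\varphi^\top x|)^2>1296(1+s)\}\le1/648 .$$
Since $f=(|\varphi^\top x|-1)(|\varphi^\top x|+1)$, it follows that
$$\Pr\Big\{(|\varphi^\top x|-1)^2\ge\frac{\operatorname{dist}(x)^2}{38880}\Big\}\ge\frac1{648}.\tag{12}$$

3. *Uniformity in $x$.* The event in (12) is a fixed Boolean combination of four half-spaces in $\varphi$. As $x$ varies, these events form a class of VC dimension $O(n)$.

   Draw $L\ge C_0n$ independent copies of $\varphi$ as the rows of $\Phi_0$. For large $C_0$, the VC bound gives a realization in which every one of these events has empirical frequency at least $1/1296$. This realization satisfies the lemma with $c_0=1/(1296\cdot38880)$. ∎

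## References

[S] The source manuscript, on the exact efficiency bound for the average treatment effect in a locally private randomized binary trial. Its title and authors were not given in the copy consulted.

J. Acharya, Z. Sun and H. Zhang. Hadamard response: estimating distributions privately, efficiently, and with little communication. *AISTATS*, 2019.

C. Amorino and A. Gloter. Factorization by extremal privacy mechanisms: new insights into efficiency. arXiv:2507.21769, 2025.

H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* 34, 2013.

J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

E. Ghazi, J. Nasser, F. Calmon and I. Issa. Sort, partition, randomize: optimal binary hypothesis testing under local differential privacy. arXiv:2606.07443, 2026.

D. H. Gottlieb. A certain class of incidence matrices. *Proc. Amer. Math. Soc.* 17, 1966.

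P. Kairouz, S. Oh and P. Viswanath. Extremal mechanisms for local differential privacy. *J. Mach. Learn. Res.* 17, 2016.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.

F. Krahmer and Y.-K. Liu. Phase retrieval without small-ball probability assumptions. *IEEE Trans. Inf. Theory* 64, 2018.

L. C. Lau, R. Wang and H. Zhou. Spectral sparsification by deterministic discrepancy walk. *SOSA*, 2025.

S.-H. Nam, H.-Y. Park and S.-H. Lee. Optimal privacy-utility trade-offs in LDP: functional and geometric perspectives. arXiv:2605.02319, 2026.

A. Nikolov, M. Singh and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*, 2019; arXiv:1802.08318.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

H.-Y. Park, S.-H. Nam and S.-H. Lee. Exactly optimal and communication-efficient private estimation via block designs. *IEEE J. Sel. Areas Inf. Theory* 5, 2024.

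F. Pukelsheim. *Optimal Design of Experiments*. SIAM, 2006.

N. Ravi. Structure and complexity of optimal locally private channels for M-ary hypothesis testing. arXiv:2612.28090, 2026.

V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

L. Steinberger. Efficiency in local differential privacy. *Ann. Statist.* 52, 2024; arXiv:2301.10600.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
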